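# Exact Spectrum and Optimal Recovery Rate of Belief Propagation for Pairwise Linear Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian belief propagation (BP) lets the agents of a network estimate their own vector states from observations shared with their neighbors. Its mean vectors converge from every initial value exactly when a network-wide matrix $Q$ has spectral radius below one. This test does not say which spectra occur, or what can be done when it fails. We answer both questions for all pairwise linear Gaussian models, in terms of a bound $\kappa$ on the local signal-to-noise ratio. The reciprocals of the eigenvalues of $Q$ avoid an ellipse with foci $\pm1$, and they avoid no larger open set. Whether or not BP converges, each agent can therefore recover its optimal estimate from a fixed weighted sum of its own belief means. After $\ell$ rounds the relative error is at most $2q^{\ell+1}$, where $q(\kappa)<1$ is an explicit ratio of theta series that does not depend on the network. Damping with memory attains every convergence factor above $q$. No local processing of the BP messages, linear or not, can improve $q$. At high signal-to-noise ratio, $1-q\sim4\exp(-\pi^2\sqrt{\kappa/32})$.

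## 1. Introduction

In power state estimation, clock synchronization and cooperative localization, a typical measurement involves the states of two neighboring agents. Du, Ma, Wu, Kar and Moura [1] analyzed Gaussian BP for such pairwise linear Gaussian models, following their work on general linear models [2]. They showed that the information matrices always converge. They also showed that the means converge to the centralized estimate from every initial value if and only if $\rho(Q)<1$, where $Q$ is built from the limiting information matrices of the whole network.

With scalar states these models are walk-summable, and BP converges [3–6]. With vector states it can fail; an example with two-dimensional states appears in [10]. Later work gives sufficient conditions, through norm tests on the limiting messages [7, 8] or block forms of walk-summability [9]. The covariance equations of block models are studied in [16]. To our knowledge, these works neither determine the possible spectra of $Q$ nor say whether divergent BP messages still determine the estimate.

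We settle both questions. Suppose that at each agent the measurement information is at most $\kappa$ times the prior information. Every model satisfies this for some $\kappa$, and each agent can check it from its own coefficients. Put

$$
c=1+\frac1\kappa=\cosh\theta\quad(\theta>0),\qquad s=\sinh\theta,\qquad
q=\frac{\sum_{n\in\mathbb Z\ \mathrm{odd}}e^{-n^2\theta}}{\sum_{n\in\mathbb Z\ \mathrm{even}}e^{-n^2\theta}} .\tag{1}
$$

We prove the following, with no restriction on topology or state dimension.

- The closure of the set of all possible eigenvalues of $Q$ is exactly $\{\lambda:|1-\lambda|+|1+\lambda|\ge2c|\lambda|\}$ (Theorems 1 and 4).
- The condition $\rho(Q)<1$ is not needed for optimal estimation. A fixed weighted sum of each agent's belief means has relative error at most $2q^{\ell+1}$ (Theorem 2). A damping rule with finite memory makes BP itself converge with any factor above $q$ (Theorem 3).
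- Every way of turning the received messages into estimates has worst-case relative error at least a constant times $q^\ell/\sqrt\ell$ (Theorem 5). The convergence time $1/(1-q)$ is thus optimal, and it is exponential in $\sqrt\kappa$. For fixed damping rules, an exponential cost already arises with six agents of dimension at most two (Theorem 6).

Other remedies change the computation, by diagonal loading with an outer loop [11], reweighting [12], Jacobi steps between clusters [13], or a hierarchy of graphs [10]. Our subject is what the BP updates themselves can deliver. The lower bounds show that a change of the computation is necessary for a worst-case time polynomial in $\kappa$.

Passing from a spectral region to a convergent method by conformal mapping is classical [17–19]. The connection between BP and non-backtracking operators, and bounds on the spectra of such operators, appear in [14, 15]. Our link inequality is a dissipativity argument in the sense of [22]. The new parts are the ellipse, the positivity of the BP transfer function on it, and the matching constructions.

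## 2. Computation Model

Agent $i$ of a finite connected network has neighbors $\mathcal N(i)$ and a state $x_i\in\mathbb R^{N_i}$. Each link $\{i,j\}$ carries one observation

$$
y_{i,j}=A_{j,i}x_i+A_{i,j}x_j+\varepsilon_{i,j}.
$$

The states and noises are independent zero-mean Gaussian vectors with covariances $W_i\succ0$ and $R_{i,j}\succ0$. Write $B_{ij}=R_{i,j}^{-1/2}A_{j,i}$ and $\bar y_{ij}=R_{i,j}^{-1/2}y_{i,j}$. The centralized estimate is $\hat x=J^{-1}b$, where the nonzero blocks of $J$ and the blocks of $b$ are

$$
J_{ii}=W_i^{-1}+\sum_{j\in\mathcal N(i)}B_{ij}^TB_{ij},\qquad J_{ij}=B_{ij}^TB_{ji},\qquad b_i=\sum_{j\in\mathcal N(i)}B_{ij}^T\bar y_{ij}.
$$

We measure errors in the norm $\|x\|_J=(x^TJx)^{1/2}$.

Let $\mathcal M_\kappa$ be the class of models with $\sum_jB_{ij}^TB_{ij}\preceq\kappa W_i^{-1}$ for every $i$. Equivalently,

$$
\sum_{j\in\mathcal N(i)}B_{ij}^TB_{ij}\preceq c^{-1}J_{ii}.\tag{2}
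$$

Any matrices $B_{ij}$ and $J_{ii}\succ0$ that satisfy (2) define such a model.

Let $f_{i,j}$ be the likelihood factor of $y_{i,j}$. Suppose that the BP message from $i$ to $f_{i,j}$ has information matrix $\Lambda_{i\to j}$ and mean $v_{i\to j}$. Set

$$
S_{i\to j}=\Lambda_{i\to j}+B_{ij}^TB_{ij},\qquad \eta_{i\to j}=\Lambda_{i\to j}v_{i\to j}+B_{ij}^T\bar y_{ij}.
$$

Integrating out $x_i$ gives the message from $f_{i,j}$ to $j$. Its information matrix is $B_{ji}^TB_{ji}-J_{ji}S_{i\to j}^{-1}J_{ij}\succeq0$, and its information vector is $B_{ji}^T\bar y_{ij}-J_{ji}S_{i\to j}^{-1}\eta_{i\to j}$. The BP updates are therefore

$$
\begin{aligned}
S^{(\ell+1)}_{i\to j}&=J_{ii}-\sum_{k\in\mathcal N(i)\setminus j}J_{ik}\big[S^{(\ell)}_{k\to i}\big]^{-1}J_{ki},\\
\eta^{(\ell+1)}_{i\to j}&=b_i-\sum_{k\in\mathcal N(i)\setminus j}J_{ik}\big[S^{(\ell)}_{k\to i}\big]^{-1}\eta^{(\ell)}_{k\to i}.
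\end{aligned}\tag{3}
$$

The belief of agent $i$ has covariance $P_i^{(\ell)}$ and mean $\mu_i^{(\ell)}$. The quantities $[P_i^{(\ell)}]^{-1}$ and $[P_i^{(\ell)}]^{-1}\mu_i^{(\ell)}$ are the right-hand sides of (3) with the sums taken over all of $\mathcal N(i)$. As in [1], the initial factor messages have positive semidefinite information matrices. Hence $\Lambda^{(\ell)}_{i\to j}\succeq W_i^{-1}$ for all $\ell\ge0$.

The coefficient matrices in [1] have full column rank. Our positive results do not need this assumption, and our lower bounds hold under it.

## 3. Convergence Analysis

We treat the information matrices first and the means afterwards. Convergence of the former is known [1, 2]. We record it in the form needed here, using the computation tree of [3].

**Property 1.** *For every model in $\mathcal M_\kappa$ the following hold.*

*P 1.1: $S^{(\ell)}_{i\to j}=S_{i\to j}+O(c^{-2\ell})$, where the limit does not depend on the initialization.*

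*P 1.2: The matrices $X_{ij}=B_{ij}S_{i\to j}^{-1}B_{ij}^T$ satisfy $0\preceq X_{ij}\preceq c^{-1}I$.*

*P 1.3: The limiting belief covariances satisfy $P_iJ_{ij}S_{j\to i}^{-1}=S_{i\to j}^{-1}J_{ij}P_j$.*

*Proof.* For every $\ell$ we have $S^{(\ell)}_{i\to j}\succeq W_i^{-1}+B_{ij}^TB_{ij}\succeq cB_{ij}^TB_{ij}$. This gives P 1.2 once the limit exists.

By Gaussian elimination, $[S^{(\ell)}_{i\to j}]^{-1}$ is the root block of $\tilde J^{-1}$. Here $\tilde J$ is the copy of $J$ on the computation tree of depth $\ell$, with diagonal blocks $S^{(0)}$ at depth $\ell$. Let $\tilde D$ be its block diagonal. By (2) and the preceding inequality,

$$
|x^T(\tilde J-\tilde D)x|\le c^{-1}x^T\tilde Dx .
$$

In the expansion $\tilde J^{-1}=\sum_{k\ge0}(I-\tilde D^{-1}\tilde J)^k\tilde D^{-1}$, the root block of term $k$ is therefore $O(c^{-k})$. For $k<2\ell$ this block involves only closed walks that do not reach depth $\ell$. It is thus the same for all deeper trees and all initializations. Since $W_i^{-1}\preceq S^{(\ell)}_{i\to j}\preceq J_{ii}$ for $\ell\ge1$, P 1.1 follows.

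Finally, $P_i^{-1}=S_{i\to j}-J_{ij}S_{j\to i}^{-1}J_{ji}$. Hence $P_i^{-1}S_{i\to j}^{-1}J_{ij}=J_{ij}S_{j\to i}^{-1}P_j^{-1}$, which is P 1.3. ∎

The limits do not depend on the observations and can be computed in advance. With them, the mean update becomes

$$
\eta^{(\ell+1)}=Q\eta^{(\ell)}+Eb,\qquad (Eb)_{i\to j}=b_i.\tag{4}
$$

Up to sign and a block diagonal similarity, $Q$ is the iteration matrix of [1]. We call (4), started from $\eta^{(0)}=0$, *stationary BP*.

For stationary BP, put $\mu^{(-1)}=0$ and write $\mu^{(t)}-\mu^{(t-1)}=G_tb$. The $(i,j)$ block of $G_t$ is the sum of

$$
P_{i_0}\big(-J_{i_0i_1}S_{i_1\to i_0}^{-1}\big)\cdots\big(-J_{i_{t-1}i_t}S_{i_t\to i_{t-1}}^{-1}\big)
$$

over the non-backtracking walks from $i_0=i$ to $i_t=j$. By P 1.3, reversing a walk transposes its term. So each $G_t$ is real and symmetric.

The *transfer function* $G(z)=\sum_{t\ge0}G_tz^t$ is rational. Whenever $I-zQ$ is invertible, $\mu=G(z)b$ is determined by

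$$
\eta=z(Q\eta+Eb),\qquad P_i^{-1}\mu_i=b_i-\sum_{k\in\mathcal N(i)}J_{ik}S_{k\to i}^{-1}\eta_{k\to i}.\tag{5}
$$

We now split (5) into equations at agents and equations on links. Given any complex solution of (5), put $\xi=Q\eta+Eb$ and

$$
p_{ij}=B_{ij}\mu_i,\qquad u_{ij}=B_{ij}S_{i\to j}^{-1}\xi_{i\to j},\qquad d_{ij}=X_{ji}p_{ij}-zu_{ji}.
$$

Then $J_{ij}S_{j\to i}^{-1}\eta_{j\to i}=zB_{ij}^Tu_{ji}$. Also,

$$
P_i^{-1}=J_{ii}-\sum_{k\in\mathcal N(i)}B_{ik}^TX_{ki}B_{ik}=S_{i\to j}-B_{ij}^TX_{ji}B_{ij}.
$$

Inserting the first expression for $P_i^{-1}$ into (5) gives

$$
J_{ii}\mu_i-\sum_{j\in\mathcal N(i)}B_{ij}^Td_{ij}=b_i.\tag{6}
$$

The second gives $S_{i\to j}\mu_i-B_{ij}^Td_{ij}=\xi_{i\to j}$, so $u_{ij}=p_{ij}-X_{ij}d_{ij}$. Eliminating $u$, we obtain

$$
d_{ij}+zp_{ji}=X_{ji}(p_{ij}+zd_{ji}).\tag{7}
$$

The central step is an inequality for (7). It holds on the ellipse

$$
\Omega_c=\{z:|z-1|+|z+1|<2c\}=\Big\{z:\frac{(\operatorname{Re}z)^2}{c^2}+\frac{(\operatorname{Im}z)^2}{s^2}<1\Big\}.
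$$

**Property 2.** *Let $c>1$, $0\preceq X,Y\preceq c^{-1}I$ and $z\in\overline{\Omega_c}$. Suppose that complex vectors satisfy*

$$
d+zp'=Y(p+zd'),\qquad d'+zp=X(p'+zd).
$$

*Then $\operatorname{Re}(p^*d+p'^*d')\le c(\|p\|^2+\|p'\|^2)$. If $z=\pm1$, then moreover $d=-zp'$ and $d'=-zp$.*

*Proof.* Put $g=p+zd'$, $g'=p'+zd$, $k=Yg$ and $k'=Xg'$.

If $z^2=1$, then $g=zk'$ and $g'=zk$, so $g=XYg$. Since $\|XY\|<1$, we get $g=g'=0$, and both claims follow.

Now let $z^2\ne1$. For each pair of vectors $v,v'$, write $v_\pm=(v\pm v')/\sqrt2$. With $\zeta=\pm z$ we have $g_\pm=p_\pm+\zeta d_\pm$ and $k_\pm=d_\pm+\zeta p_\pm$. Hence

$$
(1-z^2)p_\pm=g_\pm-\zeta k_\pm,\qquad (1-z^2)d_\pm=k_\pm-\zeta g_\pm.
$$

Let $m=2c^2-1-|z|^2$, which is positive because $|z|\le c$. Expanding gives

$$
\begin{aligned}
&|1-z^2|^2\big(c\|p_\pm\|^2-\operatorname{Re}p_\pm^*d_\pm\big)-m\big(\operatorname{Re}g_\pm^*k_\pm-c\|k_\pm\|^2\big)\\
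&\quad=(c+\operatorname{Re}\zeta)\|g_\pm\|^2+(2c^3-c+\operatorname{Re}\zeta)\|k_\pm\|^2-2c\operatorname{Re}\big[(c+\zeta)g_\pm^*k_\pm\big].
\end{aligned}
$$

The right side is a Hermitian form with nonnegative diagonal coefficients. Its determinant is

$$
(c+\operatorname{Re}\zeta)(2c^3-c+\operatorname{Re}\zeta)-c^2|c+\zeta|^2=s^2\big(c^2-(\operatorname{Re}z)^2\big)-c^2(\operatorname{Im}z)^2\ge0.
$$

So the right side is nonnegative. Add the identities for the two signs. The terms multiplied by $m$ add up to

$$
g^*(Y-cY^2)g+g'^*(X-cX^2)g'\ge0 .
$$

The terms multiplied by $|1-z^2|^2$ therefore have a nonnegative sum, which is the claim. ∎

Let $z\in\Omega_c$, and choose $c'\in(1,c)$ with $z\in\Omega_{c'}$. By P 1.2 and (7), Property 2 applies to every link with $c'$ in place of $c$. Multiply (6) by $\mu_i^*$, sum over $i$, and use (2):

$$
\operatorname{Re}\mu^*b\ \ge\ \sum_i\mu_i^*J_{ii}\mu_i-c'\sum_i\sum_{j\in\mathcal N(i)}\|p_{ij}\|^2\ \ge\ \Big(1-\frac{c'}c\Big)\sum_i\mu_i^*J_{ii}\mu_i.
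$$

If $b=0$, this forces $\mu=0$ and hence $p=0$. Then $u_{ij}=zX_{ij}u_{ji}$. Since $|z|\,\|X_{ij}\|<1$, we get $u=0$, and so $\eta=0$. Thus $I-zQ$ is invertible. At $z=1$, Property 2 gives $d_{ij}=-p_{ji}$, and (6) reads $J\mu=b$. We have proved the following.

**Theorem 1.** *For every model in $\mathcal M_\kappa$, the eigenvalues of $Q$ lie in the compact set*

$$
\mathcal S_c=\{\lambda:|1-\lambda|+|1+\lambda|\ge2c|\lambda|\}=\{0\}\cup\{1/z:z\notin\Omega_c\}.
$$

*The function $G$ is analytic on $\Omega_c$, and $G(1)=J^{-1}$. Moreover, $\operatorname{Re}b^*G(z)b\ge0$ for every $b$ and every $z\in\Omega_c$.*

The belief means are the partial sums of the Taylor series of $G(z)b$ at $z=1$. This series may diverge. However, the points $0$ and $1$ always lie in one known domain of analyticity, so we can sum the series by mapping that domain to a disc.

Let $\psi$ map $\Omega_c$ conformally onto the unit disc, with $\psi(0)=0$ and $\psi'(0)>0$, and let $\phi=\psi^{-1}$. Both maps have real Taylor coefficients. Schwarz's formula [20] states that

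$$
\psi(z)=\sqrt k\,\operatorname{sn}\!\Big(\frac{2K(k)}{\pi}\arcsin z,\ k\Big),
$$

where $k$ is the elliptic modulus with nome $e^{-4\theta}$ and $K(k)$ is the complete elliptic integral. Hence $\psi(1)=\sqrt k=\vartheta_2/\vartheta_3$, which is the number $q$ in (1). Since $\Omega_c$ is a proper subset of the disc of radius $c$, the Schwarz lemma gives $1/c<q<1$.

Poisson summation gives, as $\theta\to0$,

$$
\frac{1-q}{1+q}=\frac{\sum_n(-1)^ne^{-n^2\theta}}{\sum_ne^{-n^2\theta}}\sim2e^{-\pi^2/(4\theta)}.
$$

Since $1/\theta=\sqrt{\kappa/2}+o(1)$, it follows that

$$
1-q\sim4\exp\big(-\pi^2\sqrt{\kappa/32}\big)\qquad(\kappa\to\infty).\tag{8}
$$

For $\kappa=1,4,12$, the values of $q$ are about $0.530$, $0.892$ and $0.991$.

Write $q=e^{-\gamma}$, and let $[w^n]$ denote the coefficient of $w^n$. Agent $i$ forms the estimate

$$
\tilde x_i^{(\ell)}=\sum_{t=0}^{\ell}\omega_{\ell,t}\big(\mu_i^{(t)}-\mu_i^{(t-1)}\big),\qquad
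\omega_{\ell,t}=\sum_{n=t}^{\ell}\frac{\sinh((\ell+1-n)\gamma)}{\cosh((\ell+1)\gamma)}\,[w^n]\phi(w)^t.\tag{9}
$$

The weights depend only on $\kappa$, and no extra communication is needed. We have $\tilde x^{(\ell)}=\tilde Gb$ for the symmetric matrix $\tilde G=\sum_t\omega_{\ell,t}G_t$.

To bound the error, fix a real vector $b$. By Theorem 1, the function $F(w)=b^TG(\phi(w))b=\sum_nF_nw^n$ has real coefficients and nonnegative real part on the unit disc. By Herglotz's theorem, there is a positive measure $\nu$ on $[0,\pi]$ with

$$
F_0=\int d\nu,\qquad F_n=2\int\cos nt\,d\nu(t)\quad(n\ge1).
$$

Let $\mathcal K(t)=\sum_{n\in\mathbb Z}q^{|n|}e^{\mathrm int}>0$ be the Poisson kernel. Then $b^TJ^{-1}b=F(q)=\int\mathcal K\,d\nu$. Comparing Fourier coefficients shows that

$$
\mathcal K(t)\Big(1-\frac{\cos((\ell+1)t)}{\cosh((\ell+1)\gamma)}\Big)=\sum_{|n|\le\ell}\frac{\sinh((\ell+1-|n|)\gamma)}{\cosh((\ell+1)\gamma)}\,e^{\mathrm int}.
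$$

The integral of the right side against $\nu$ is $b^T\tilde Gb$. Therefore

$$
|b^T(\tilde G-J^{-1})b|\le\frac{b^TJ^{-1}b}{\cosh((\ell+1)\gamma)}.
$$

Since $\tilde G$ is symmetric, this bounds the operator norm of $J^{1/2}\tilde GJ^{1/2}-I$. We obtain the following result.

**Theorem 2.** *For every model in $\mathcal M_\kappa$, all observations and every $\ell\ge0$, stationary BP followed by (9) satisfies*

$$
\|\tilde x^{(\ell)}-\hat x\|_J\le\frac{\|\hat x\|_J}{\cosh((\ell+1)\gamma)}\le2q^{\ell+1}\|\hat x\|_J,
$$

*whatever the value of $\rho(Q)$.*

The agents need not even know $\kappa$. At round $\ell$ they may use the weights for $\kappa_\ell=\log(\ell+2)$. By (8), the relative error is then at most $\exp(-\ell^{1-o(1)})$ once $\kappa_\ell\ge\kappa$. So one table of weights recovers the optimal estimate on every pairwise linear Gaussian model.

Formula (9) assumes that the information matrices have converged, and it cancels large numbers when BP diverges. Both drawbacks disappear if the weights are placed inside the iteration, as in [18]. Let $\mathcal B_\ell$ be the mean update in (3), using the current matrices $S^{(\ell)}$. A *damping rule* has real weights with $\beta_0\ne0$ and $\sum_{j=0}^m\beta_j=1$, and it sets

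$$
\eta^{(\ell+1)}=\beta_0\,\mathcal B_\ell(\eta^{(\ell)})+\sum_{j=1}^m\beta_j\,\eta^{(\ell+1-j)}.\tag{10}
$$

Ordinary damping is the case $m=1$, $0<\beta_0\le1$. The *symbol* of the rule is

$$
\chi(w)=\frac{1-\sum_{j=1}^m\beta_jw^j}{\beta_0w}.
$$

The symbols are exactly the real Laurent polynomials with a simple pole at $0$ and $\chi(1)=1$. With the limiting information matrices, (10) has a constant companion matrix $\mathcal C$. Its nonzero eigenvalues are the numbers $1/w$ for which $\chi(w)$ is an eigenvalue of $Q$.

Fix $r\in(q,1)$. The function $1/\phi(qw)$ has a simple pole at $0$ and equals $1$ at $w=1$. On $|w|\le1/r$ it stays a positive distance from $\mathcal S_c$. Truncate its Laurent series far enough out, and adjust the constant term to restore the value at $1$. The resulting symbol still avoids $\mathcal S_c$ on $|w|\le1/r$. By Theorem 1, $\rho(\mathcal C)<r$ throughout $\mathcal M_\kappa$.

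Let $e^{(\ell)}$ collect the deviations of the last $m$ iterates from $(I-Q)^{-1}Eb$. By P 1.1,

$$
e^{(\ell+1)}=\big(\mathcal C+O(c^{-2\ell})\big)e^{(\ell)}+O(c^{-2\ell}).
$$

Use a norm in which $\|\mathcal C\|<r$. Since $c^{-2}<q<r$, we get $e^{(\ell)}=O(r^\ell)$. The limiting belief mean is $G(1)b=\hat x$. This proves the next result.

**Theorem 3.** *For every $\kappa>0$ and $r\in(q,1)$ there is a damping rule, depending only on $\kappa$ and $r$, with the following property. On every model in $\mathcal M_\kappa$, from any positive semidefinite initial information matrices and any initial vectors, $\mu^{(\ell)}=\hat x+O(r^\ell)$.*

We next show that neither the ellipse nor the factor $q$ can be improved. Our examples have coefficients of low rank, but they can be *padded* whenever (2) is strict. To pad a model, append to each link observation separate rows that measure small multiples of $x_i$ and of $x_j$. Then reduce the prior information so that $J$ is unchanged. All coefficient matrices, and the stacked observation matrix, now have full column rank, and (2) still holds. The limits $S_{i\to j}$ are unchanged, because they can be computed from $J$ alone, starting at $S^{(0)}_{i\to j}=J_{ii}$. Hence $Q$ and $G$ are unchanged too.

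The basic example has parameters $c>1$, $t\in(0,\pi)$ and $n\ge2$. It lives on the complete graph with $n+1$ agents. The state of agent $i$ consists of a scalar $\sigma_i$ and a vector $(\tau_{ij})_{j\ne i}$ in the Euclidean subspace $\sum_j\tau_{ij}=0$. Define

$$
\hat B_{ij}x_i=c^{-1/2}\begin{pmatrix}\sigma_i/\sqrt n\\ \tau_{ij}\end{pmatrix},\qquad
U=\begin{pmatrix}\cos t&\sin t\\ \sin t&-\cos t\end{pmatrix}.
$$

Set $J_{ii}=I$. For $i<j$, set $B_{ij}=\hat B_{ij}$ and $B_{ji}=-U\hat B_{ji}$. Then (2) holds with equality. Also $J_{ij}=-\hat B_{ij}^TU\hat B_{ji}$ for all $i\ne j$, so $J$ is invariant under permutations of the agents.

Take $b_i=(1,0)$ at every agent. By symmetry, $(G(z)b)_i=(\sigma_{n,t}(z),0)$ for a scalar rational function $\sigma_{n,t}$.

**Property 3.** *As $n\to\infty$, the Taylor coefficients of $\sigma_{n,t}$ at $0$, and its value at $1$, converge to those of*

$$
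\Gamma_t(z)=\frac{c\,(c-z\cos t)}{z^2-2cz\cos t+c^2-\sin^2t}=\frac c{2s}\sum_\pm\frac{\sinh(\theta\pm\mathrm it)}{\cosh(\theta\pm\mathrm it)-z}.\tag{11}
$$

*Moreover, $Q$ has eigenvalues that converge to $1/\cosh(\theta\pm\mathrm it)$.*

*Proof.* By symmetry, $X=\hat B_{ij}S_{i\to j}^{-1}\hat B_{ij}^T$ is the same $2\times2$ matrix for all $i\ne j$. Put $Y=UXU$. Since $\sum_j\tau_{ij}=0$, we have $P_i^{-1}=\operatorname{diag}\big(1-Y_{11}/c,\ (1-Y_{22}/c)I\big)$. Therefore

$$
V:=\hat B_{ij}P_i\hat B_{ij}^T=\operatorname{diag}\Big(\frac{1/n}{c-Y_{11}},\ \frac{1-1/n}{c-Y_{22}}\Big).
$$

From $S_{i\to j}=P_i^{-1}+\hat B_{ij}^TY\hat B_{ij}$ we get $X=(I+VY)^{-1}V$. By P 1.2, $0\preceq Y\preceq c^{-1}I$. Along any subsequence on which $Y$ converges, these formulas give $X\to\operatorname{diag}(0,1/c)$. So the whole sequence has this limit.

For $i<j$, symmetry gives $p_{ij}=p$, $p_{ji}=-Up$, $d_{ij}=d$ and $d_{ji}=-Ud$, where $p=(cn)^{-1/2}\sigma_{n,t}(z)e_1$. Equation (7) becomes $(U+zX)d=(zI+XU)p$. Equation (6) then gives, for $z\in\Omega_c$,

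$$
\sigma_{n,t}(z)=\big[1-c^{-1}e_1^T(U+zX)^{-1}(zI+XU)e_1\big]^{-1}.
$$

Multiply numerator and denominator by $-c^2\det(U+zX)$. They become polynomials of degree at most two, which converge to the numerator and denominator of the first fraction in (11). The limiting denominator has the nonreal zeros $\cosh(\theta\pm\mathrm it)$, and the limiting numerator does not vanish there. This proves the first claim and shows that poles of $\sigma_{n,t}$ converge to these points. Every finite pole of $G$ is the reciprocal of an eigenvalue of $Q$. ∎

If we build the example with a parameter $c_0>c$, it satisfies (2) strictly and can be padded. As $c_0$ and $t$ vary, the limiting eigenvalues in Property 3 are dense in $\mathcal S_c$.

On the boundary of $\mathcal S_c$ we have $\lambda=1/\cosh(\theta+\mathrm it)$, so

$$
|\lambda|^2=\frac1{s^2+\cos^2t},\qquad \operatorname{Re}\lambda=\frac{c\cos t}{s^2+\cos^2t}.
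$$

The largest modulus is $1/s=\kappa/\sqrt{2\kappa+1}$. The largest real part is $c/(2s)$ if $s\le1$, and $1/c$ otherwise. It equals $1$ at $\kappa=3+2\sqrt3$. Ordinary damping replaces $\lambda$ by $1-\beta_0+\beta_0\lambda$, so it can stabilize a compact set exactly when all real parts are below $1$. We have shown the following.

**Theorem 4.** *The closure of the union of the spectra of $Q$ over $\mathcal M_\kappa$ is exactly $\mathcal S_c$. In particular, $\sup\rho(Q)=\kappa/\sqrt{2\kappa+1}$. If $\kappa<3+2\sqrt3$, one ordinary damping factor makes BP converge on all of $\mathcal M_\kappa$. If $\kappa>3+2\sqrt3$, some model in $\mathcal M_\kappa$ is unstable under every ordinary damping factor.*

The lower bound on the rate covers much more than damping. A *decoder* lets each agent $i$ output an arbitrary function of the whole model, its own observations $y_{i,j}$, and the messages from the factors $f_{i,j}$ to $i$ in rounds $0,\dots,\ell$ of stationary BP. Formula (9) is one example.

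**Theorem 5.** *For every $\kappa>0$ there is a constant $a_\kappa>0$ with the following property. For every $\ell\ge1$ there are a model in $\mathcal M_\kappa$ and observations $y$ with $\hat x\ne0$ such that the output $\tilde x$ of any decoder satisfies*

$$
\|\tilde x-\hat x\|_J\ge a_\kappa\,\frac{q^\ell}{\sqrt\ell}\,\|\hat x\|_J
$$

*on at least one of the inputs $y$ and $-y$.*

*Proof.* We superpose copies of the basic example so that certain agents receive no signal for $\ell$ rounds. Let $c_0=c+1/\ell$. Let $\theta_0,s_0,\psi_0,q_0$ be the corresponding quantities, and use $c_0$ in $\sigma_{n,t}$ and $\Gamma_t$.

*Step 1: a continuous superposition.* By (11) and the generating function of the Chebyshev polynomials $T_m$,

$$
\Gamma_t(z)=\frac{c_0}{s_0}\Big(1+2\sum_{m\ge1}T_m(z)\,e^{-m\theta_0}\cos mt\Big),\qquad z\in\Omega_{c_0}.\tag{12}
$$

Expand $\psi_0^\ell=\sum_{m\ge0}\alpha_mT_m$ on $\Omega_{c_0}$. The coefficients are real. Since $|\psi_0|<1$, Parseval's identity on confocal ellipses gives

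$$
\alpha_0^2+\tfrac14\sum_{m\ge1}\alpha_m^2e^{2m\theta_0}\le1 .
$$

Hence $h(t)=\sum_m\alpha_me^{m\theta_0}\cos mt$ has norm at most $\sqrt2$ in $L^2([0,\pi],dt/\pi)$. By (12),

$$
\frac1\pi\int_0^\pi h(t)\,\Gamma_t(z)\,dt=\frac{c_0}{s_0}\,\psi_0(z)^\ell .
$$

Thus $h$ is orthogonal to the functions $v_k(t)=[z^k]\Gamma_t(z)$ for $k<\ell$. Its inner product with $v_*(t)=\Gamma_t(1)$ is at least $q_0^\ell$. So $v_*$ is at distance at least $q_0^\ell/\sqrt2$ from the span of $v_0,\dots,v_{\ell-1}$.

*Step 2: a finite superposition.* The functions $v_0,\dots,v_{\ell-1}$ are linearly independent. Indeed, by (12), their inner products with $\cos mt$ for $m<\ell$ form a nonsingular triangular matrix. The distance in Step 1 is therefore a continuous function of the Gram matrix of $v_0,\dots,v_{\ell-1},v_*$.

Approximate the integrals by averages over points $t_1,\dots,t_L\in(0,\pi)$. Then take $n$ large and use Property 3. We obtain real numbers $h_1,\dots,h_L$ with $L^{-1}\sum_rh_r^2=1$ such that $\Psi=L^{-1}\sum_rh_r\sigma_{n,t_r}$ satisfies

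$$
\Psi(z)=O(z^\ell)\ \text{ at }0,\qquad \Psi(1)\ge q_0^\ell/2.
$$

Place these $L$ examples on the same complete graph by concatenating states and observations. Let $b_i$ and $a$ be the unit vectors whose $\sigma$-coordinates are $h_r/\sqrt L$ and $1/\sqrt L$, respectively, and whose other coordinates vanish. Writing $\mu(z)=G(z)b$, we have $a^T\mu_i(z)=\Psi(z)$.

*Step 3: agents that receive no signal.* Attach a scalar leaf $i'$ to each agent $i$. With $\beta^2=\frac12(c^{-1}-c_0^{-1})$ and $\beta>0$, set

$$
B_{i'i}=c_0^{-1/2},\qquad B_{ii'}=-\beta a^T,\qquad J_{i'i'}=1,\qquad J_{ii}=I+c_0^{-1}\beta^2aa^T,\qquad b_{i'}=0.
$$

Condition (2) is strict, so we may pad the model. Using the appended rows, we can produce $b$ by observations $y$ that vanish on all leaf links.

We have $S_{i'\to i}=1$ and $\eta_{i'\to i}=0$. The leaf term in (3) cancels the addition to $J_{ii}$, so the messages between the original agents are unchanged. In (5) we then have $\eta_{i\to i'}=zP_i^{-1}\mu_i(z)$, and P 1.3 gives

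$$
\mu_{i'}(z)=-zJ_{i'i}\,\mu_i(z)=\beta c_0^{-1/2}\,z\,\Psi(z).
$$

So every leaf has belief mean zero, and receives information vector zero, in rounds $0,\dots,\ell$. It must give the same output for $y$ and for $-y$. Yet $\hat x_{i'}=\mu_{i'}(1)\ge\beta c_0^{-1/2}q_0^\ell/2$.

For one of the two inputs, the Euclidean error on the leaves is therefore at least $\sqrt{n+1}\,\beta c_0^{-1/2}q_0^\ell/2$. Also $J\succeq(1-1/c)I$ and $\|b\|^2=n+1$. Hence the relative error in the $J$-norm is at least

$$
\tfrac12(1-1/c)\,\beta\,c_0^{-1/2}\,q_0^\ell .
$$

Finally, $\beta$ is of order $\ell^{-1/2}$. Since (1) is positive and smooth in $c$, the ratio $(q_0/q)^\ell$ is bounded below by a positive constant. ∎

The same example applies to time-varying damping, momentum and Anderson extrapolation of stationary BP. When all messages share the same scalar coefficients, the iterates are affine combinations of the plain iterates. The belief means at the leaves then vanish through round $\ell$, however the coefficients are chosen.

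The positive results also reach the general linear model of [2]. There an observation $y_f=\sum_{i\in f}A_{f,i}x_i+\varepsilon_f$, with noise covariance $R_f$, involves any number $|f|$ of agents, and each $A_{f,i}$ has full column rank. Let $A_f=[A_{f,i}]_{i\in f}$ and define

$$
H_f=A_f^TR_f^{-1}A_f,\qquad D_{f,i}=|f|\,A_{f,i}^TR_f^{-1}A_{f,i},\qquad D_f=\operatorname{diag}(D_{f,i}).
$$

By the Cauchy–Schwarz inequality, $D_f-H_f=C_f^TC_f$ for some matrix $C_f=[C_{f,i}]_{i\in f}$. Choose $c>1$ such that $(c^2-1)\sum_fD_{f,i}\preceq W_i^{-1}$ for every $i$. Make each factor $f$ an agent, and set

$$
\begin{gathered}
J_{ff}=I,\qquad b_f=0,\qquad J_{ii}=W_i^{-1}+\sum_fD_{f,i},\qquad b_i=\sum_fA_{f,i}^TR_f^{-1}y_f,\\
B_{if}=c^{1/2}D_{f,i}^{1/2},\qquad B_{fi}=-c^{-1/2}D_{f,i}^{-1/2}C_{f,i}^T.
\end{gathered}\tag{13}
$$

Condition (2) holds at $i$ by the choice of $c$. It holds at $f$ because $C_f^TC_f\preceq D_f$.

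Eliminating the new state $x_f$ from $\|x_f\|^2-2x_f^TC_fx+x^TD_fx$ leaves $x^TH_fx$. The result of Gaussian elimination does not depend on its order. So two rounds of (3) on the bipartite model (13) are one iteration of BP on the original factor graph. The message from $i$ to $f$ has information matrix $S_{i\to f}-D_{f,i}$ and information vector $\eta_{i\to f}-A_{f,i}^TR_f^{-1}y_f$. Theorems 1 and 2 thus apply to every model of [2]. In particular, $\ell$ iterations give relative error at most $2q^{2\ell+1}$.

The examples in Theorems 4 and 5 have large degrees and dimensions. We finish by using (13) to show that the exponential cost of damping is present in a very small network. In this example BP nearly performs a Jacobi iteration on a nonsymmetric matrix, a mechanism known from lattice decoding [21].

**Theorem 6.** *There is an absolute constant $a>0$ such that the following holds for all large $\kappa$. Suppose that a damping rule, of any memory, has $\rho(\mathcal C)\le r$, with $0<r<1$, on every model in $\mathcal M_\kappa$ whose graph is $K_{3,3}$ and whose states have dimension at most two. Then $1-r\le2e^{-a\sqrt\kappa}$.*

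*Proof.* Take three scalar states with prior precision $\delta^2=7s^2$, so that $\delta$ is of order $\kappa^{-1/2}$. For $\alpha\in[0.55,0.7]$, observe

$$
y_m=x_m-\alpha\sum_{j\ne m}x_j+\varepsilon_m,\qquad m=1,2,3,
$$

with unit noise variance. Each $D_f-H_f$ has rank two, and $\sum_fD_{f,i}\le6$. Apply (13) with the parameter $c_0>c$ given by $c_0^2-1=\delta^2/6$, and pad the result. This is a model of the required kind.

We compute BP on the original factor graph. Use index $0$ for messages between $x_m$ and factor $m$, and index $1$ for all other messages. The limiting variable-to-factor precisions $\Lambda$ and factor-to-variable precisions $\pi$ satisfy

$$
\Lambda_0=\delta^2+2\pi_1,\qquad \Lambda_1=\delta^2+\pi_0+\pi_1,\qquad
\pi_0=\frac{\Lambda_1}{\Lambda_1+2\alpha^2},\qquad \pi_1=\frac{\alpha^2\Lambda_0}{1+\Lambda_0+\alpha^2\Lambda_0/\Lambda_1}.
$$

From $\pi_1\le\alpha^2\Lambda_0$ we get $\Lambda_0\le50\delta^2$. From $\Lambda_1\ge\pi_0$ we get $\Lambda_1\ge1-2\alpha^2\ge0.02$. Since $\Lambda_1-\pi_0=O(\delta^2)$, it follows that $\Lambda_1+2\alpha^2=1+O(\delta^2)$.

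For $y=0$, one iteration maps the variable-to-factor information vectors $(\eta_0,\eta_1)$ to $(2m_1,\ m_0+m_1)$, where

$$
m_0=\frac{2\alpha\,\eta_1}{\Lambda_1+2\alpha^2},\qquad m_1=\frac{\pi_1}{\alpha\Lambda_0}\,\eta_0-\frac{\pi_1}{\Lambda_1}\,\eta_1.
$$

Uniformly in $\alpha$, the matrix of this map is

$$
\begin{pmatrix}2\alpha&0\\ \alpha&2\alpha\end{pmatrix}+O(\delta^2).
$$

It is continuous in $\alpha$, because the convergence in P 1.1 is uniform in $\alpha$. So $Q^2$ has a continuous curve of eigenvalues $\lambda(\alpha)$ with $|\lambda(\alpha)-2\alpha|\le\Delta$, where $\Delta$ is an absolute constant times $\delta$.

The graph is bipartite, so both square roots of $\lambda(\alpha)$ are eigenvalues of $Q$. Hence the meromorphic function $H=\chi^2$ omits the whole curve on the disc $|w|<1/r$.

Suppose that $w_0\in(0,1]$ and $H(w_0)\in[1.1,1.4]$. The curve contains a point $\lambda_0$ within $\Delta$ of $H(w_0)$. For large $\kappa$, by connectedness, it also contains points at distances $\Delta$ and $2\Delta$ from $\lambda_0$. Thus $(H-\lambda_0)/\Delta$ omits three values whose moduli are $0$, $1$ and $2$.

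By the theorems of Montel and Marty, meromorphic functions on the unit disc that omit such a triple have uniformly bounded spherical derivatives at $0$. Apply this after mapping the unit disc onto $|w|<1/r$ with $0\mapsto w_0$. We obtain

$$
|H'(w_0)|\le\frac{C\Delta\,r}{1-r^2w_0^2}
$$

with an absolute constant $C$.

On $(0,1]$ the function $H$ is real, and it runs from $+\infty$ to $1$. It must cross $[1.1,1.4]$, so integration gives $0.3\le C\Delta\operatorname{artanh}r$. Therefore $1-r\le2e^{-0.6/(C\Delta)}$. Since $\Delta=O(\kappa^{-1/2})$, the theorem follows. ∎

## 4. Conclusion

We have determined the possible spectra of Gaussian BP on pairwise linear Gaussian models from one locally checkable number. The BP transfer function is analytic, with nonnegative real part, on an ellipse that contains both $0$ and $1$. The stationary messages therefore always determine the optimal estimate, even when they diverge, and damping with memory always restores convergence. The best worst-case convergence factor obtainable from these messages is exactly the ratio $q$ in (1).

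This factor exceeds the factor $1/c$ that (2) guarantees for the block Jacobi iteration, and it approaches one exponentially fast in $\sqrt\kappa$. A worst-case guarantee polynomial in the signal-to-noise ratio therefore requires changing the BP updates by more than a common damping rule. The exact factor under a fixed bound on the state dimension remains open.
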